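# SHARP ITERATION BOUNDS FOR PRECONDITIONED OPTIMALITY SYSTEMS OF LINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the minimal residual method for the optimality systems of linear inverse problems with a well-posed state equation and Tikhonov parameter $\alpha$. For a block diagonal preconditioner, Nielsen and Mardal proved that $O((\ln\alpha)^2)$ iterations reduce the energy norm of the error by a fixed factor, provided that the singular values of the observation operator decay exponentially.

We show that, for the same preconditioner and stopping rule with tolerance $\epsilon$, $O(1/\epsilon)$ iterations suffice whenever the initial guess satisfies the state equation. This bound is uniform in $\alpha$ and in the mesh size, and it requires no decay of singular values. For exponential and for algebraic decay, we determine the worst case iteration count up to constant factors, jointly in $\alpha$ and $\epsilon$, both for such initial guesses and for arbitrary ones. For arbitrary initial guesses the squared logarithm is attained, whereas the known estimate for algebraic decay is not sharp.

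Finally, in the discrete case with exponential decay, a symmetric positive definite state operator and exactly inverted blocks, a rescaled preconditioner needs only $O(\ln(1/\alpha))$ iterations for every initial guess. All results refer to exact arithmetic.

*Key words and phrases.* Optimality systems, inverse problems, preconditioning, minimal residual method, source conditions, lower bounds.

## 1. INTRODUCTION

Given real Hilbert spaces $H_1,H_2,H_3$, consider the problem

$$
\min_{v\in H_1}\Big\{\tfrac12\|Tu-d\|_{H_3}^2+\tfrac12\alpha\|v-v_{\rm prior}\|_{H_1}^2\Big\} \tag{1}
$$

subject to

$$
Au=-Bv+g. \tag{2}
$$

The operators $A:H_2\to H_2'$, $B:H_1\to H_2'$ and $T:H_2\to H_3$ are linear and bounded. Typically the state equation (2) is a partial differential equation, or its discretization with mesh parameter $h$, and $T$ describes a measurement of the state. We ask how many steps of the preconditioned minimal residual method (MINRES) [12] are needed to solve the optimality system of (1)-(2) when $\alpha$ is small.

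Nielsen and Mardal [10] introduced a block diagonal preconditioner built from standard elliptic components. Their main result, Theorem 4.4 in [10], concerns the case in which the eigenvalues $\sigma_j$ of $T^*T$ decay exponentially. It states that the energy norm of the error is reduced by a factor $\epsilon$ within $O(\ln(1/\epsilon)+(\ln\alpha)^2)$ iterations. For $\sigma_j=O(j^{-\xi})$ they obtained $O(\ln(1/\epsilon)+\alpha^{-1/\xi}\ln(1/\alpha))$. In their experiments with this stopping rule, however, the counts hardly grew as $\alpha\to0$.

A bound of order $(\ln\alpha)^2$ was later proved in [11] under a decay assumption on the unregularized optimality system, and box constraints were treated in [4]. Bounds independent of $\alpha$ are available when the problem has more structure: observations on the whole domain [14], a distributed control combined with extra regularity and a fourth order block [8], or compatibility between the regularization and the forward map [1]. We know of no bound of this kind for the general problem (1)-(2), and of no lower bound for the method of [10].

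The present paper determines the worst case behavior of that method. For a fixed tolerance, the results are as follows.

- If the initial guess satisfies (2), then the iteration count is bounded independently of $\alpha$ and $h$, with no assumption on the decay of $\sigma_j$. The count also stays bounded as $\alpha\to0$ for fixed data and any fixed initial guess with a nonzero residual in the adjoint equation (Theorem 4.1).
- For exponential decay and arbitrary initial guesses, the order $(\ln\alpha)^2$ is attained.
- For $\sigma_j=O(j^{-\xi})$ and arbitrary initial guesses, the exact order is $\alpha^{-1/\max\{\xi,2\}}$. For $\xi=1$, which corresponds to the imbedding $H^1_0\hookrightarrow L^2$ in the plane, $\alpha^{-1}\ln(1/\alpha)$ is thus replaced by $\alpha^{-1/2}$.

Our main result, Theorem 4.2, gives matching upper and lower bounds in both $\alpha$ and $\epsilon$. In addition, Theorem B.1 reduces $(\ln\alpha)^2$ to $\ln(1/\alpha)$ for all initial guesses by changing the scaling of the preconditioner. It requires finite dimensional spaces, a symmetric positive definite $A$ and accurate block solves.

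The main new observation is that the eigenvectors belonging to small eigenvalues lie almost entirely in the space of Lagrange multipliers. Hence a residual which vanishes in the state equation automatically satisfies a source-type condition, with a constant independent of $\alpha$.

The other ingredients adapt known ideas. Convergence rates under source conditions go back to Nemirovskii and Polyak [9]; see also [6, 15]. The treatment of isolated eigenvalues follows Axelsson and Lindskog [2], and the effect of the eigenvalue density on the dependence on $\epsilon$ is familiar from [3]. Separate bounds for the positive and negative spectrum of saddle point operators are due to Rusten and Winther [13], and the resulting gain for MINRES was exploited in [16]. Our lower bounds use Lagrange interpolation weights, in the spirit of Greenbaum [5].

Section 2 fixes the assumptions and the method. Section 3 contains two examples of slow convergence, and the upper bounds are proved in Section 4. Appendix A completes the proof of sharpness, and Appendix B treats the rescaled preconditioner.

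## 2. ASSUMPTIONS, OPTIMALITY SYSTEM AND PRECONDITIONER

Throughout, $0<\alpha\le1$ and $0<\epsilon\le10^{-3}$. We write

$$
m=\ln(e/\alpha),\qquad L=\ln(1/\epsilon),\qquad \ln_+t=\ln\max\{t,1\}.
$$

Norms without a subscript are those of the spaces $H_i$, their duals or their products, and $J_i:H_i\to H_i'$ are the Riesz maps. The spaces may be infinite dimensional.

**2.1. Assumptions.** Fix $c_0\ge3$. We always assume:

**A1:** $A$ is an isomorphism, and $\|A\|,\|A^{-1}\|,\|B\|,\|T\|\le c_0$.

Coercivity of $A$ is not required. Define

$$
\sigma_j=\inf_V\ \sup\{\|Tu\|^2:\ u\in V,\ \|u\|\le1\},
$$

where $V$ runs through the closed subspaces of $H_2$ of codimension at most $j-1$. For compact $T$, these are the eigenvalues of $T^*T$ in decreasing order. Some results use one of the following conditions, with $b_1,b_2>0$ and $\xi\ge0$.

**A2** (severely ill-posed case): $\sigma_j\le b_1e^{-b_2j}$ for all $j\geq 1$.

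**A3** (mildly ill-posed case): $\sigma_j\le b_1j^{-\xi}$ for all $j\geq 1$.

The letters $c,C$ denote positive constants that depend only on $c_0$ and, when A2 or A3 is used, on $b_1,b_2,\xi$. They are therefore independent of $h$ for any family of discretizations that satisfies our assumptions uniformly.

**2.2. Optimality system.** Put $\langle T'd,\phi\rangle=(d,T\phi)_{H_3}$ and $K=T'T$. The solution of (1)-(2) and its Lagrange multiplier form the solution $p^*\in Z=H_1\times H_2\times H_2$ of

$$
\mathcal A_\alpha p=b,\qquad
\mathcal A_\alpha=\begin{bmatrix}\alpha J_1&0&B'\\0&K&A'\\B&A&0\end{bmatrix},\qquad
b=\begin{bmatrix}\alpha J_1v_{\rm prior}\\T'd\\g\end{bmatrix}.
$$

For $z=(v,u,w)$ and $x=(v,u)$ we use the norms of [10]:

$$
\|x\|_X^2=\alpha\|v\|^2+\alpha\|u\|^2+\|Tu\|^2,\qquad
\|w\|_Y^2=\alpha^{-1}\|w\|^2,\qquad
\|z\|_\alpha^2=\|x\|_X^2+\|w\|_Y^2 .
$$

The norm dual to $\|\cdot\|_\alpha$ is denoted by $\|\cdot\|_*$.

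**2.3. Preconditioning.** The preconditioner of [10] is given by

$$
\mathcal B_\alpha^{-1}=\operatorname{diag}\big(\alpha Q_1,\ \alpha Q_2+K,\ \alpha^{-1}Q_2\big), \tag{3}
$$

where $Q_i:H_i\to H_i'$ are symmetric, uniformly bounded and uniformly elliptic. We only use the following property, which for a suitable $c_0$ is shared by (3) and its spectrally equivalent approximations.

**A4:** $\mathcal B_\alpha:Z'\to Z$ is a symmetric positive isomorphism, and the norm $|z|=\langle\mathcal B_\alpha^{-1}z,z\rangle^{1/2}$ satisfies $c_0^{-1}\|z\|_\alpha\le|z|\le c_0\|z\|_\alpha$.

The operator $\mathcal C=\mathcal B_\alpha\mathcal A_\alpha$ is self-adjoint in the inner product $(\cdot,\cdot)$ of $|\cdot|$. The energy norm is $\|z\|_E=|\mathcal Cz|$, and by duality

$$
c_0^{-1}\|\mathcal A_\alpha z\|_*\le\|z\|_E\le c_0\|\mathcal A_\alpha z\|_* . \tag{4}
$$

Let $p_0=(v_0,u_0,w_0)\ne p^*$ be the initial guess, let $r=(r_v,r_u,r_w)=b-\mathcal A_\alpha p_0$, and put $z_0=\mathcal B_\alpha r$. The MINRES iterates satisfy

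$$
\|p_k-p^*\|_E=\min\{|\Phi(\mathcal C)z_0|:\ \Phi\text{ a polynomial},\ \deg\Phi\le k,\ \Phi(0)=1\}. \tag{5}
$$

We denote by $k(\epsilon)$ the least $k$ such that $\|p_k-p^*\|_E\le\epsilon\|p_0-p^*\|_E$. This is the quantity estimated in [10].

The initial residuals of the adjoint equation and of the state equation,

$$
r_u=T'(d-Tu_0)-A'w_0,\qquad r_w=g-Bv_0-Au_0,
$$

do not involve $\alpha$. We call $p_0$ *feasible* if $r_w=0$, and *nearly feasible* if

$$
\theta:=\frac{c_0\sqrt\alpha\,\|r_w\|}{|z_0|}\le\frac\epsilon4 .
$$

If $g=0$, then $p_0=0$ is feasible. In general, one solution of (2) provides a feasible guess.

## 3. TWO EXAMPLES

**3.1. A common construction.** Let $\nu$ be the probability measure on $[1,2]$ with density $\pi^{-1}((\mu-1)(2-\mu))^{-1/2}$. Let $1\ge\sigma_1>\sigma_2>\dots>0$ be a finite (possibly empty) sequence, or an infinite sequence tending to zero. We take $H_1=H_2=H_3=H=L^2(\nu)\oplus\ell^2$, where $\ell^2$ has one coordinate for each $\sigma_j$, and identify $H$ with its dual. Set

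$$
A=I,\qquad B=\beta\oplus0,\qquad T=0\oplus\operatorname{diag}(\sqrt{\sigma_j}),
$$

where $\beta$ is multiplication by $\beta(\mu)=((\mu^2-1)(\mu+1)/\mu)^{1/2}\le3$. We use (3) with $Q_1=Q_2=I$. Then A1 and A4 hold.

Under the isometry $\mathcal B_\alpha^{-1/2}:(Z,|\cdot|)\to H^3$, the vector $z_0$ becomes $\mathcal B_\alpha^{1/2}r$, and $\mathcal C$ splits into the blocks

$$
\begin{bmatrix}1&0&\beta(\mu)\\0&0&1\\\beta(\mu)&1&0\end{bmatrix},\quad\mu\in[1,2],
\qquad\text{and}\qquad
\begin{bmatrix}1&0&0\\0&1-\mu_j&\sqrt{\mu_j}\\0&\sqrt{\mu_j}&0\end{bmatrix},\quad
\mu_j=\frac{\alpha}{\alpha+\sigma_j}.
$$

The first block has the eigenvalue $-\mu$, with eigenvector $(-\beta/(1+\mu),-1/\mu,1)$. After normalization, the squares of the second and third entries are at least $1/(2\mu^2-\mu+1)\ge1/7$. The second block has the eigenvalue $-\mu_j$, with eigenvector $(0,-\sqrt{\mu_j},1)$. The corresponding squares are at least $\mu_j/2$ and $1/2$.

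Choose weights $\pi_j>0$ with $\sum_j\pi_j\le1$, and let $\chi=(1,(\sqrt{\pi_j})_j)\in H$, so that $\|\chi\|^2\le2$. We take $d=0$, $v_{\rm prior}=0$ and consider two starts.

- Start $s=0$: $g=\chi$ and $p_0=0$. Then $\mathcal B_\alpha^{1/2}r=\sqrt\alpha\,(0,0,\chi)$.
- Start $s=1$: $g=0$ and $p_0=-\mathcal A_\alpha^{-1}\mathcal B_\alpha^{-1/2}(0,\chi,0)$. Then $\mathcal B_\alpha^{1/2}r=(0,\chi,0)$, and $p_0$ is feasible.

**Lemma 3.1.** *Consider the first $q\ge0$ nodes $\mu_j$, and put*

$$
\ell_j=\prod_{i\le q,\ i\ne j}\frac{\mu_i}{\mu_i-\mu_j}.
$$

*Assume that $4\epsilon|\ell_j|\le\pi_j\mu_j^{s/2}$ for $j=1,\dots,q$. Then, for start $s$,*

$$
k(\epsilon)\ge\frac15\Big(L+\sum_{j=1}^q\ln\frac1{\mu_j}\Big).
$$

*The same holds if $\nu$ is replaced by its Gauss quadrature rule with sufficiently many points.*

*Proof.* Let $k=k(\epsilon)$, let $\Phi$ be a minimizer in (5), and put $\Psi(\mu)=\Phi(-\mu)$. Retaining only the eigenvectors above gives

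$$
\frac17\int\Psi^2\,d\nu+\frac12\sum_j\pi_j\mu_j^s\Psi(\mu_j)^2\le2\epsilon^2 . \tag{6}
$$

Expand $\Psi(\mu)=\sum_{i\le k}a_i\mathcal T_i(2\mu-3)$ in Chebyshev polynomials. By (6), $\sum a_i^2\le28\epsilon^2$. On the circle $|\zeta-1/2|=3/2$ we have $|2\zeta-3|\le5$, so the three-term recurrence gives $|\mathcal T_i(2\zeta-3)|\le11^i$. Hence $|\Psi|\le6\epsilon\,11^k$ on this circle.

The circle has distance $1$ from $[0,1]$. The contour integral formula for divided differences therefore yields

$$
|\Psi[0,\mu_1,\dots,\mu_q]|\le9\epsilon\,11^k .
$$

Next, the remainder formula for Lagrange interpolation, evaluated at $0$, reads

$$
1-\sum_{j\le q}\ell_j\Psi(\mu_j)=\Psi[0,\mu_1,\dots,\mu_q]\prod_{j\le q}(-\mu_j).
$$

By the hypothesis, the Cauchy-Schwarz inequality and (6), the sum on the left has modulus at most $1/2$. Thus $1\le18\epsilon\,11^k\prod_{j\le q}\mu_j$. The estimate follows because $18\le\epsilon^{-1/2}$ and $2\ln11<5$.

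Finally, take a Gauss rule whose number $N$ of points exceeds the asserted bound. If $k\ge N$, there is nothing to prove. If $k<N$, the rule integrates $\Psi^2$ exactly and the argument is unchanged. $\square$

**3.2. Example 1.** Let $\sigma_j=8^{-j}$ and $\pi_j=2\cdot3^{-j}$ for $j\ge1$, and use start $s=0$. The operators, the data and the initial guess are then independent of $\alpha$, and A2 holds.

Let $q=\lfloor\log_8(1/\alpha)\rfloor$. For $j<q$ we have $\sigma_{j+1}\ge\alpha$, and hence $\mu_{j+1}\ge4\mu_j$. Consequently,

$$
|\ell_j|\le3^{1-j}\prod_{i\ge1}(1-4^{-i})^{-1}\le\tfrac94\pi_j ,
$$

and Lemma 3.1 applies. Since $\ln(1/\mu_j)\ge(q-j)\ln8$, we obtain

$$
k(\epsilon)\ge\tfrac15\big(L+q(q-1)\big).
$$

The order $(\ln\alpha)^2$ is thus attained by one fixed problem. Note that here $r_u=0$ and $r_w\ne0$.

**3.3. Example 2.** Let $a\ge1$, $\omega>0$ and $q\ge1$ be such that the numbers

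$$
\mu_j=\omega^2\big(a^2+(j-1)^2\big),\qquad j=1,\dots,q,
$$

lie in $[\alpha,1)$. They are realized by $\sigma_j=\alpha(1/\mu_j-1)\le\alpha/\mu_j$. We claim that

$$
\sum_{j=1}^q|\ell_j|\le\cosh(\pi a). \tag{7}
$$

For $0\le n<q$, the number $|\ell_{n+1}|$ is the product of $(a^2+i^2)/|i^2-n^2|$ over $0\le i<q$, $i\ne n$. Including the factors with $i\ge q$ increases the product. Euler's product formulas give

$$
\prod_{i\ge1}\Big(1+\frac{a^2}{i^2}\Big)=\frac{\sinh(\pi a)}{\pi a},\qquad
\prod_{i\ge1,\ i\ne n}\Big|1-\frac{n^2}{i^2}\Big|=\frac12\quad(n\ge1).
$$

It follows that

$$
|\ell_1|\le\frac{\sinh(\pi a)}{\pi a},\qquad
|\ell_{n+1}|\le\frac{2a\sinh(\pi a)}{\pi(a^2+n^2)}\quad(n\ge1).
$$

Since $\sum_{n\in\mathbb Z}(a^2+n^2)^{-1}=(\pi/a)\coth(\pi a)$, this proves (7).

We may therefore take $\pi_j=|\ell_j|/\cosh(\pi a)$. As $\sqrt{\mu_j}\ge\omega a$, Lemma 3.1 shows that, for start $s$,

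$$
4\epsilon\cosh(\pi a)\le(\omega a)^s\quad\Longrightarrow\quad
k(\epsilon)\ge\tfrac15\big(L+q\ln(1/\mu_q)\big). \tag{8}
$$

All the lower bounds in Theorem 4.2 come from this family, together with the case $q=0$ of Lemma 3.1.

## 4. THEORETICAL ANALYSIS

In this section A1 and A4 are assumed. We first prove three stability estimates. We then pass to a positive definite auxiliary operator and study both its small eigenvalues and the weight that $z_0$ gives to them.

**4.1. Continuity and stability.**

**Lemma 4.1.** *Let $z=(v,u,w)\in Z$ and $x=(v,u)$. Then:*

a) $\|\mathcal A_\alpha z\|_*\le C\|z\|_\alpha$.

b) $\|x\|_X^2\le C\|\mathcal A_\alpha z\|_*\|z\|_\alpha$.

c) *If $\phi=A^{-1}J_2w$ satisfies $\|T\phi\|^2\le\sigma\|\phi\|^2$ with $\sigma\ge0$, then $\|z\|_\alpha\le C(1+\sigma/\alpha)\|\mathcal A_\alpha z\|_*$.*

*Proof.* Part a) follows from the Cauchy-Schwarz inequality and the bound $\sqrt\alpha\|Bv+Au\|\le2c_0\|x\|_X$.

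From $\|u\|\le c_0\|Bv+Au\|+c_0^2\|v\|$ we get

$$
\|x\|_X^2\le C\big(\alpha\|v\|^2+\|Tu\|^2+\alpha\|Bv+Au\|^2\big). \tag{9}
$$

Moreover,

$$
\alpha\|v\|^2+\|Tu\|^2=\langle\mathcal A_\alpha z,(v,u,-w)\rangle\le\|\mathcal A_\alpha z\|_*\|z\|_\alpha,
\qquad
\alpha\|Bv+Au\|^2\le\|\mathcal A_\alpha z\|_*^2 .
$$

Together with a), this proves b).

For c), we have $\|T\phi\|\le\|(0,\phi,0)\|_\alpha\le c_0\sqrt{\alpha+\sigma}\,\|w\|$. Therefore

$$
\|w\|^2=\langle A\phi,w\rangle=\langle\mathcal A_\alpha z,(0,\phi,0)\rangle-(Tu,T\phi)_{H_3}
\le c_0\sqrt{\alpha+\sigma}\,\big(\|\mathcal A_\alpha z\|_*+\|x\|_X\big)\|w\| .
$$

By a) and b), $\|w\|_Y^2\le C(1+\sigma/\alpha)\|\mathcal A_\alpha z\|_*\|z\|_\alpha$. Adding b) completes the proof. $\square$

The value $\sigma=c_0^2$ is always admissible in c). Hence (4) gives

$$
c\alpha\le|\lambda|\le C\qquad\text{for all }\lambda\in\operatorname{sp}(\mathcal C), \tag{10}
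$$

as in Theorem 4.2 of [10]. We show next that only the negative spectrum can approach zero.

**Lemma 4.2.** *There is $\gamma>0$, depending only on $c_0$, such that $\operatorname{sp}(\mathcal C)\cap(0,\gamma)=\emptyset$.*

*Proof.* Split $z=(v,u,w)\ne0$ as $z=z_++z_-$, where $z_+=(v,u,\alpha J_2^{-1}(Bv+Au))$. The first two components of $z_-$ vanish, so $(\mathcal Cz_-,z_-)=0$. Also $z_+\ne z_-$. By (9) and A4, there is $\gamma>0$ such that

$$
(\mathcal Cz_+,z_+)=\alpha\|v\|^2+\|Tu\|^2+2\alpha\|Bv+Au\|^2\ge\gamma|z_+|^2 .
$$

For $0<\lambda<\gamma$, symmetry and the parallelogram law imply

$$
\big((\mathcal C-\lambda)z,\,z_+-z_-\big)\ge(\gamma-\lambda)|z_+|^2+\lambda|z_-|^2
\ge\min\{\gamma-\lambda,\lambda\}\,|z|\,|z_+-z_-| .
$$

Thus the self-adjoint operator $\mathcal C-\lambda$ is bounded below, and so it is invertible. $\square$

**4.2. A positive definite auxiliary operator.** Let $\Gamma\ge\gamma$ be an upper bound for the norm of $\mathcal C$ that depends only on $c_0$, and define

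$$
\mathcal D=\frac1{2\Gamma^2}\,\mathcal C\Big(\mathcal C-\frac\gamma2\Big).
$$

By Lemma 4.2, $\gamma|\lambda|/2\le\lambda(\lambda-\gamma/2)\le2\Gamma^2$ on $\operatorname{sp}(\mathcal C)$. In view of (4) and (10),

$$
\operatorname{sp}(\mathcal D)\subset[c\alpha,1],\qquad\|\mathcal A_\alpha z\|_*\le C|\mathcal Dz|\quad\text{for all }z\in Z. \tag{11}
$$

Furthermore, (5) shows that

$$
\|p_k-p^*\|_E\le|\Psi(\mathcal D)z_0|\qquad\text{if }\Psi(0)=1\text{ and }2\deg\Psi\le k. \tag{12}
$$

**4.3. Distribution of the eigenvalues and of the residual.** Let $\Pi_\delta$ be the spectral projection of $\mathcal D$ for the interval $[0,\delta]$. Part b) of the next lemma is the source-type condition mentioned in the introduction.

**Lemma 4.3.** *There are $\delta_0\in(0,1)$ and $C_1>0$, depending only on $c_0$, such that:*

a) *If $0<\delta\le\delta_0$ and $\operatorname{rank}\Pi_\delta\ge j$, then $\sigma_j\ge e\delta_0\alpha/\delta$.*

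b) *For all $\delta>0$, $\ |\Pi_\delta z_0|^2\le(C_1\delta+2\theta^2)|z_0|^2$.*

*Proof.* By (11), every $z$ in the range of $\Pi_\delta$ satisfies

$$
\|\mathcal A_\alpha z\|_*\le C\delta\|z\|_\alpha . \tag{13}
$$

a) Let $\sigma>\sigma_j$. There is a subspace $V\subset H_2$ of codimension at most $j-1$ on which $\|T\phi\|^2\le\sigma\|\phi\|^2$. By the rank assumption, the range of $\Pi_\delta$ contains some $z=(v,u,w)\ne0$ with $A^{-1}J_2w\in V$. Lemma 4.1 c) and (13) give $1\le C'\delta(1+\sigma/\alpha)$, with a constant $C'\ge1$.

Put $\delta_0=1/(2eC')$. For $\delta\le\delta_0$ it follows that $\sigma\ge\alpha/(2C'\delta)=e\delta_0\alpha/\delta$. Now let $\sigma\downarrow\sigma_j$.

b) Let $z=(x,w)=\Pi_\delta z_0$. Lemma 4.1 b) and (13) give $\|x\|_X\le C\sqrt\delta\,|z|$. Hence

$$
|z|^2=(z_0,z)=\langle r,z\rangle\le\|r\|_*\|x\|_X+\sqrt\alpha\,\|r_w\|\,\|w\|_Y\le(C\sqrt\delta+\theta)|z_0|\,|z| ,
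$$

and b) follows. $\square$

**4.4. Residual polynomials.** For integers $n\ge1$ we use the Fejér polynomials

$$
f_n(y)=\frac{1-\mathcal T_n(1-2y)}{2n^2y},
$$

which have degree $n-1$ and satisfy $f_n(0)=1$. Recall that $f_n(\sin^2\varphi)=\sin^2(n\varphi)/(n\sin\varphi)^2$, and that $|\mathcal T_n(t)|\le(2|t|)^n$ for real $|t|\ge1$. Therefore

$$
0\le f_n(y)\le\min\Big\{1,\frac1{n^2y}\Big\}\quad(0<y\le1),\qquad|f_n(y)|\le(4y)^n\quad(y\ge1). \tag{14}
$$

**Lemma 4.4.** *Let $t\ge1$ and $\Lambda\ge1$, and assume that $S(t)=\sum_j\ln_+\big(\sigma_j/(\alpha t^2)\big)$ is finite. Then there is a polynomial $\Psi$ with $\Psi(0)=1$ such that*

$$
|\Psi|\le e^{-\Lambda}\ \text{ on }\operatorname{sp}(\mathcal D),\qquad\deg\Psi\le Ct\,(\Lambda+S(t)).
$$

*Proof.* Put $\delta=\delta_0/t^2$ and $n=\lceil\sqrt{e/\delta}\,\rceil\le Ct$. By Lemma 4.3 a), each index $j\le q:=\operatorname{rank}\Pi_\delta$ contributes at least $1$ to $S(t)$, so $q$ is finite. Let $y_1\le\dots\le y_q$ be the eigenvalues of $\mathcal D$ in $(0,\delta]$, counted with multiplicity. Applying Lemma 4.3 a) with $y_j$ in place of $\delta$ gives

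$$
e\delta/y_j\le\sigma_j/(\alpha t^2). \tag{15}
$$

Define

$$
\Psi(y)=f_n(y)^l\prod_{j=1}^q\Big[\Big(1-\frac y{y_j}\Big)f_n(y)\Big],\qquad
l=\Big\lceil\Lambda+\sum_{j=1}^q\ln\frac\delta{y_j}\Big\rceil .
$$

This polynomial vanishes on the part of the spectrum below $\delta$. On $[\delta,1]$, (14) shows that $f_n\le1/e$ and that the $j$th bracket has modulus at most $\delta/y_j$. Thus $|\Psi|\le e^{-\Lambda}$ there. Finally, by (15),

$$
\deg\Psi\le n(l+q)\le n\Big(1+\Lambda+\sum_{j=1}^q\ln\frac{e\delta}{y_j}\Big)\le n\,(1+\Lambda+S(t)).\qquad\square
$$

**Lemma 4.5.** *Let $\tau\ge0$ and $\kappa>0$. If $|\Psi(y)|\le\max\{\tau,\min\{1,\kappa/y\}\}$ on $\operatorname{sp}(\mathcal D)$, then*

$$
|\Psi(\mathcal D)z_0|^2\le\tau^2|z_0|^2+\int_\kappa^\infty\frac{2\kappa^2}{\delta^3}|\Pi_\delta z_0|^2\,d\delta
\le(\tau^2+2C_1\kappa+2\theta^2)|z_0|^2 .
$$

*Proof.* We have $\min\{1,\kappa/y\}^2=\int_{\max\{\kappa,y\}}^\infty2\kappa^2\delta^{-3}d\delta$. The first inequality follows by integrating against the spectral measure of $z_0$ and using Fubini's theorem. The second follows from Lemma 4.3 b). $\square$

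**4.5. Convergence properties.** Our first estimate uses no information about the numbers $\sigma_j$.

**Theorem 4.1.** *Assume A1 and A4. For every initial guess and all $k\ge1$,*

$$
\|p_k-p^*\|_E\le\frac Ck\big(\|p_0-p^*\|_E+\|r_w\|\big),
$$

*where $C$ depends only on $c_0$. In particular, uniformly in $\alpha\in(0,1]$,*

$$
k(\epsilon)\le\frac C\epsilon\quad\text{if }r_w=0,\qquad\quad
k(\epsilon)\le\frac C\epsilon\Big(1+\frac{\|r_w\|}{\|r_u\|}\Big)\quad\text{if }r_u\ne0 .
$$

*Proof.* By (11), $\Pi_\delta=0$ for $\delta<c\alpha$. Lemma 4.3 b) therefore gives, for all $\delta>0$,

$$
|\Pi_\delta z_0|^2\le C\delta\,(1+\theta^2/\alpha)|z_0|^2\le C\delta\,(|z_0|^2+\|r_w\|^2).
$$

Let $n=\lfloor k/2\rfloor+1$. Apply the first inequality of Lemma 4.5 with $\Psi=f_n$, $\tau=0$ and $\kappa=n^{-2}$. Together with (12), this proves the first assertion.

Since $\|(0,\phi,0)\|_\alpha\le C\|\phi\|$, we have $\|r_u\|\le C\|r\|_*\le C\|p_0-p^*\|_E$. The bounds for $k(\epsilon)$ follow. $\square$

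For fixed operators, data, initial guess and tolerance, the count can thus be unbounded as $\alpha\to0$ only if $r_u=0$ and $r_w\ne0$. Example 1 shows that this exception cannot be removed.

We now come to the main result.

**Theorem 4.2.** *Let $0<\alpha\le1$ and $0<\epsilon\le10^{-3}$, and put $m=\ln(e/\alpha)$, $L=\ln(1/\epsilon)$ and $\rho=\min\{\epsilon^{-1},\alpha^{-1/2}\}$. Let $\mathcal N$ be given by the following table.*

| Decay | Arbitrary $p_0$ | Nearly feasible $p_0$ |
|---|---|---|
| A2 | $L+m^2$ | $L+m\ln(1+\rho/m)$ |
| A3, $\xi\ge2$ | $L+\alpha^{-1/\xi}$ | $L+\min\{\epsilon^{-1},\alpha^{-1/\xi}\}$ |
| A3, $0\le\xi<2$ | $L+\alpha^{-1/2}L^{1-\xi/2}$ | $L+\rho\,\big(\ln(e+\sqrt\alpha/\epsilon)\big)^{1-\xi/2}$ |

a) *Under A1, A4 and the conditions of the relevant row and column, $k(\epsilon)\le C\mathcal N$.*

b) *For each entry and each pair $\alpha,\epsilon$, there are a finite dimensional problem and an initial guess which satisfy these conditions and for which $k(\epsilon)\ge c\mathcal N$. In this problem $A$ is symmetric and coercive, and the preconditioner is (3) with $Q_1=J_1$ and $Q_2=A$. For the last column, $p_0$ is feasible.*

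*The constants $c,C>0$ depend only on $c_0,b_1,b_2$ and $\xi$.*

*Proof.* Part b) is derived from Example 2 in Appendix A. For a), we construct polynomials and apply (12).

*Step 1: arbitrary initial guesses.* We use Lemma 4.4. Under A2, at most $Cm$ terms of $S(1)$ are nonzero and each is at most $Cm$. The choice $t=1$, $\Lambda=L$ gives the first entry.

Under A3 with $\xi>0$, put $R=(b_1/(\alpha t^2))^{1/\xi}$. Then

$$
S(t)\le\xi\sum_j\ln_+(R/j)\le\xi\int_0^R\ln(R/y)\,dy=\xi R .
$$

For $\xi\ge2$ we again take $t=1$ and $\Lambda=L$. For $0<\xi<2$ we take $t=\max\{1,\alpha^{-1/2}\Lambda^{-\xi/2}\}$, so that $S(t)\le C\Lambda$. For $\xi=0$ we take $t=\max\{1,\sqrt{b_1/\alpha}\}$, so that $S(t)=0$. In the last two cases we obtain, for every $\Lambda\ge1$, a polynomial with $\Psi(0)=1$ and

$$
|\Psi|\le e^{-\Lambda}\ \text{ on }\operatorname{sp}(\mathcal D),\qquad
\deg\Psi\le C\big(\Lambda+\alpha^{-1/2}\Lambda^{1-\xi/2}\big). \tag{16}
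$$

Taking $\Lambda=L$ completes the proof for arbitrary $p_0$.

*Step 2: nearly feasible guesses without decay.* Let $\theta\le\epsilon/4$, and put $\kappa=c_1\epsilon^2$ with $c_1=\min\{1/(4C_1),\delta_0/4\}$. By Lemma 4.5,

$$
|\Psi(y)|\le\max\{\epsilon/2,\min\{1,\kappa/y\}\}\ \text{ on }\operatorname{sp}(\mathcal D)
\quad\Longrightarrow\quad|\Psi(\mathcal D)z_0|\le\epsilon|z_0| . \tag{17}
$$

The choice $\Psi=f_n$ with $n=\lceil\kappa^{-1/2}\rceil$ gives $k(\epsilon)\le C/\epsilon$. This step is valid for every tolerance in $(0,1]$.

*Step 3: nearly feasible guesses under A3.* For $\xi\ge2$, take the smaller of the bounds in Steps 1 and 2. For $\xi<2$ and $\epsilon\ge\sqrt\alpha$, Step 2 suffices.

Let $\xi<2$ and $\epsilon<\sqrt\alpha$. Then $\theta\le\sqrt\alpha/4$, so Step 2 provides a polynomial of degree at most $C\alpha^{-1/2}$ which reduces $z_0$ by the factor $\sqrt\alpha$. Multiply it by the polynomial in (16) with $\Lambda=\ln(e+\sqrt\alpha/\epsilon)\le CL$. The product reduces $z_0$ by the factor $\epsilon$ and has the required degree.

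*Step 4: nearly feasible guesses under A2.* If $\rho=\alpha^{-1/2}$, then $m\le C\ln(1+\rho/m)$, and Step 1 suffices. If $\rho=1/\epsilon$ and $\epsilon m\ge1$, then $m\ln(1+\rho/m)\ge(\ln2)/\epsilon$, and Step 2 suffices.

It remains to consider $\rho=1/\epsilon$ and $\epsilon m<1$. Put $n=\lceil m\rceil$ and $\Delta=n^2\kappa$. Then $\Delta\le4c_1(\epsilon m)^2<\delta_0$. By Lemma 4.3 a) and A2, the number $q$ of eigenvalues $y_j$ of $\mathcal D$ in $(0,\delta_0]$ equals $\operatorname{rank}\Pi_{\delta_0}\le Cm$. Define

$$
\Psi(y)=f_n(y/\Delta)\,(1-y)^l\prod_{\Delta<y_j\le\delta_0}\Big(1-\frac y{y_j}\Big),\qquad
l=\Big\lceil\frac1{\delta_0}\Big(\ln\frac2\epsilon+(n+q)\ln\frac4\Delta\Big)\Big\rceil .
$$

On $(0,\Delta]$ we have $|\Psi(y)|\le f_n(y/\Delta)\le\min\{1,\kappa/y\}$. The polynomial vanishes on $\operatorname{sp}(\mathcal D)\cap(\Delta,\delta_0)$. On $[\delta_0,1]$, (14) gives

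$$
|\Psi(y)|\le(4/\Delta)^{n+q}e^{-\delta_0l}\le\epsilon/2 .
$$

Hence (17) applies. Since $\Delta\ge c_1(\epsilon m)^2$ and $\epsilon m<1$, we have $\ln(4/\Delta)\le C\ln(1+\rho/m)$. Therefore

$$
\deg\Psi\le n+q+l\le C\big(L+m\ln(1+\rho/m)\big).\qquad\square
$$

**A remark.** The energy norm weights the residual of the state equation by $\sqrt\alpha$. A fixed tolerance in this norm therefore does not guarantee uniform accuracy in the unweighted norm of $Z$, and Theorem 4.1 makes no such claim. By (10),

$$
c\alpha^{3/2}\|z\|\le\|z\|_E\le C\alpha^{-1/2}\|z\| .
$$

Thus the upper bounds for arbitrary $p_0$ also hold for the unweighted error if $L$ is replaced by $L+m$. In the first two rows this does not change the order.

## APPENDIX A

We prove Theorem 4.2 b), using start $s=0$ for arbitrary guesses and start $s=1$ for feasible ones. The measure $\nu$ is replaced by a Gauss rule, as in Lemma 3.1, so that the problems are finite dimensional.

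Decreasing $b_1$ only shrinks the class of problems, so we may assume that $b_1\le1$. The choice $T=0$, $q=0$ in Lemma 3.1 gives $k(\epsilon)\ge L/5$. This settles every case in which $\mathcal N\le CL$.

In the other cases we use Example 2. It suffices to check the decay condition for $\alpha/\mu_j$, which also gives $\mu_j\ge\alpha$. Since $\cosh\pi<12$, the hypothesis of (8) holds for $a=1$ whenever $\omega\ge50s\epsilon$.

*The severely ill-posed case.* Put $c_2=\min\{1,1/(4b_2)\}$. There is $\alpha_0>0$, depending only on $b_1$ and $b_2$, such that

$$
\alpha^{1/4}\le1/20,\qquad c_2m\ge1,\qquad\sqrt\alpha\le b_1e^{-b_2c_2m}\qquad\text{for }\alpha\le\alpha_0 .
$$

For $\alpha>\alpha_0$ we have $\mathcal N\le CL$. For $\alpha\le\alpha_0$, take

$$
a=1,\qquad\omega=\max\{\alpha^{1/4},50s\epsilon\}\le1/20,\qquad q=\big\lfloor\min\{c_2m,1/(2\omega)\}\big\rfloor\ge1 .
$$

Then $\mu_q\le\omega^2q^2\le1/4$, and $\alpha/\mu_j\le\sqrt\alpha\le b_1e^{-b_2j}$ for $j\le q$. Thus A2 holds and (8) applies. Either $c_2m/2\le q\le m$, or $1/(4\omega)\le q\le1/(2\omega)$. In both cases

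$$
q\ln\frac1{\mu_q}\ge q\ln\Big(1+\frac1{\omega q}\Big)\ge c\,m\ln\Big(1+\frac1{\omega m}\Big).
$$

If $\omega=\alpha^{1/4}$, the right-hand side is at least $cm^2$. This suffices for both columns, because $\ln(1+\rho/m)\le m$. Otherwise $s=1$ and $\omega=50\epsilon$, and the right-hand side is at least $cm\ln(1+\rho/m)$.

*The mildly ill-posed case.* For an integer $q\ge a$, take $\omega=1/(2q)$. Then $\mu_q\le1/2$, so the conclusion of (8) gives $k(\epsilon)\ge c(L+q)$. Moreover,

$$
\alpha/\mu_j\le8\alpha q^2/\max\{a,j\}^2 .
$$

For $j\le q$ we have $(q/j)^2\le(q/j)^\xi$ if $\xi\ge2$, and $\max\{a,j\}^2\ge a^{2-\xi}j^\xi$ if $\xi<2$. Hence A3 holds provided that $q\le R$, where

$$
R=\Big(\frac{b_1}{8\alpha}\Big)^{1/\xi}\quad(\xi\ge2),\qquad
R=\Big(\frac{b_1}{8\alpha}\Big)^{1/2}a^{1-\xi/2}\quad(\xi<2).
$$

We choose $a$ and $q$ as follows.

1. If $\xi\ge2$ and $s=0$, take $a=1$ and $q=\lfloor R\rfloor$.
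2. If $s=1$, and either $\xi\ge2$ or $\sqrt\alpha/\epsilon<10^3$, take $a=1$ and $q=\lfloor\min\{R,1/(100\epsilon)\}\rfloor$. Then $\omega\ge50\epsilon$.
3. In the remaining cases, $\xi<2$ and $\tilde\epsilon:=\epsilon\alpha^{-s/2}\le10^{-3}$. Take $a=\ln(1/\tilde\epsilon)/(2\pi)\ge1$ and $q=\lfloor R\rfloor$. Then $4\tilde\epsilon\cosh(\pi a)\le4\sqrt{\tilde\epsilon}\le1$ and $\omega a\ge a/(2R)\ge\sqrt\alpha$.

In each case $\mathcal N\le C(L+q)$. If $q\ge a$, the hypothesis of (8) holds by the inequalities just noted, and $k(\epsilon)\ge c\mathcal N$. If the selected $q$ is smaller than $a$, then $q\le L$, and we use the problem with $T=0$ instead. This completes the proof of Theorem 4.2. $\square$

## APPENDIX B

In Example 1 all blocks of (3) are inverted exactly, so accurate solves alone do not remove the squared logarithm. They do remove it if the scaling is changed as well. The mechanism, clustering by accurate state and adjoint solves, is the one behind reduced Hessian methods; see the review in [1]. For $\eta>0$, let

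$$
\mathcal P_\eta=\operatorname{diag}\big(\alpha J_1,\ \eta^2\alpha A+K,\ (\eta^2\alpha)^{-1}A\big).
$$

**Theorem B.1.** *Assume A1 and A2, that the spaces are finite dimensional, and that $A$ is symmetric and positive definite. There is $\eta_0\in(0,1/2]$, depending only on $c_0$, with the following property. Let $\alpha\le\eta\le\eta_0$, and let $\mathcal B$ be a symmetric preconditioner with*

$$
(1-\eta)\mathcal P_\eta^{-1}\le\mathcal B\le(1+\eta)\mathcal P_\eta^{-1}.
$$

*Then, for every initial guess, MINRES preconditioned with $\mathcal B$ reduces the error by the factor $\epsilon$, both in its energy norm and in the unweighted norm of $Z$, within*

$$
C\,\frac{m^2+L}{\ln(1/\eta)}
$$

*iterations. In particular, for $\alpha\le\eta_0$ the choice $\eta=\alpha$, $\mathcal B=\mathcal P_\alpha^{-1}$ requires at most $C(m+L/m)$ iterations.*

*Proof.* Use $\langle A\cdot,\cdot\rangle$ as the inner product of $H_2$, and identify the spaces with their duals. This changes $c_0$ and $b_1$ by factors depending only on $c_0$. With $D=\eta^2\alpha(\eta^2\alpha+K)^{-1}$, we find that

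$$
\mathcal S:=\mathcal P_\eta^{-1/2}\mathcal A_\alpha\mathcal P_\eta^{-1/2}
=\begin{bmatrix}I&0&\eta B^*\\0&I-D&D^{1/2}\\\eta B&D^{1/2}&0\end{bmatrix}.
$$

The same matrix arises from (3), with $Q_1=Q_2=I$, for the problem in which $(\alpha,B)$ is replaced by $(\eta^2\alpha,\eta B)$. By (10), its eigenvalues have moduli in $[c\alpha^3,C]$.

If $B$ is replaced by zero, the eigenvalues of $\mathcal S$ are $1$ and the numbers $-\eta^2\alpha/(\eta^2\alpha+\sigma_j)$. The latter lie within $\eta$ of $-1$ when $\sigma_j\le\alpha^4$. By A2, this excludes at most $Cm$ indices.

By Weyl's inequality, restoring $B$ moves each ordered eigenvalue by at most $\eta\|B\|$. By Ostrowski's theorem on congruences, passing from $\mathcal P_\eta^{-1}$ to $\mathcal B$ multiplies each ordered eigenvalue by a number in $[1-\eta,1+\eta]$. Both results can be found in [7, Chapter 4].

Thus all eigenvalues of $\mathcal B\mathcal A_\alpha$ have moduli in $[c\alpha^3,C]$. Apart from $\lambda_1,\dots,\lambda_q$, with $q\le Cm$, they satisfy $|1-\lambda^2|\le C\eta\le\sqrt\eta$, provided that $\eta_0$ is small enough. The polynomial

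$$
\Phi(\lambda)=(1-\lambda^2)^l\prod_{j=1}^q(1-\lambda/\lambda_j)
$$

is therefore bounded on the spectrum by $\eta^{l/2}(C\alpha^{-3})^q\le\eta^{l/2}e^{Cm^2}$.

Since $c\alpha^3\|z\|^2\le\langle\mathcal P_\eta z,z\rangle\le C\alpha^{-3}\|z\|^2$, the energy norm satisfies

$$
c\alpha^{9/2}\|z\|\le\|z\|_E\le C\alpha^{-3/2}\|z\| .
$$

It is thus enough to make $|\Phi|\le c\alpha^6\epsilon$ on the spectrum. This holds for $l=\lceil C(m^2+L)/\ln(1/\eta)\rceil$. Finally, $\ln(1/\eta)\le m$, so the degree $2l+q$ obeys the asserted bound. $\square$

Theorem B.1 counts outer iterations. If the blocks are approximated by an inner iteration, the cost of reaching the relative accuracy $\eta$ must be added.
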